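# THE BEST POSSIBLE LOCAL RATE OF A PIVOTING PROCEDURE FOR SECOND-ORDER CONE PROGRAMS WITH SEVERAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muramatsu outlined a pivoting procedure for a class of second-order cone programs with several cones. We show that its worst-case local rate under the best pivot rule is exactly of order $1/k^2$. We give a nondegenerate problem with two cones and a starting point from which any $k$ pivots leave an objective gap of at least $10/(k+5)^2$, even if the dictionary may be changed at no cost. Conversely, on every problem with positive cone weights and a nonempty bounded optimal set, an explicit rule started near the optimal value achieves $O(1/k^2)$, and converges linearly if there is only one cone. We also give strictly complementary problems on which every rule needs doubly exponentially many pivots to approach the optimal solution.

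**Key words:** *second-order cone programming, pivot rule, rate of convergence, lower bound*

**Mathematics Subject Classification:** *90C49, 90C25*

## 1 Introduction

Little is known about the number of pivots needed in second-order cone programming (SOCP). Muramatsu [6] gave a pivoting procedure for a class of problems with one cone, and a globally convergent algorithm built on it. Kurita and Muramatsu [5] tested the procedure numerically. In [7], the dictionary was extended to several cones, and a nondegenerate basic solution was shown to be optimal as soon as none of finitely many line searches improves it. We know of no published rate of convergence for either procedure.

Our aim is to find the best local rate that any pivot rule can give the procedure of [7]. With one cone the rate is linear. With two or more it is $1/k^2$ in the worst case (Theorems 1 and 5). The lower bound holds for every choice of dictionaries and entering variables, and even for subproblems which free all but one of the nonbasic variables. The upper bound assumes a bounded optimal set and a start near the optimal value. It needs neither nondegeneracy, uniqueness nor strict complementarity.

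We also locate the cause of slow convergence. Suppose that the optimal solution is unique and nondegenerate, that strict complementarity fails at the apex of a cone, and that a general position condition holds. Then halving a gap of at least $\varepsilon$ near the optimum takes $\Theta(\varepsilon^{-1/2})$ pivots in the worst case, and $\Theta(\varepsilon^{-1/4})$ steps if step lengths may be chosen freely within the initial level set (Theorem 6). When strict complementarity holds at a unique optimal solution, local convergence is linear, but the best ratio can be doubly exponentially close to one (Theorem 2).

The closest earlier result that we know is due to Katz [4]. He showed that Weiszfeld's iteration for Fermat's problem is sublinear when the optimum is a data point whose optimality test holds with equality. Ochiai, Sekiguchi and Waki [8] found sublinear rates for alternating projections involving second-order cones, and Kang and Yang [3] study slow regions of first-order conic methods. These results concern prescribed iterations. Likewise, the exponential lower bounds for the simplex method concern particular families of rules; see [1]. Our lower bounds concern all pivot sequences.

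Several tools are borrowed. Lemma 7 is a variant of known error bounds for sums of Euclidean norms [10, 12]. Keeping large variables basic is an idea of the convex simplex method [11]. The majorant in Lemma 8 is the one behind Weiszfeld's iteration, and Theorem 2 uses repeated squaring as in Khachiyan's example (see [9]).

The remainder of this section defines the problem and its pivots. Section 2 introduces weak cones and our pivot rule. Section 3 constructs the slow problems, Section 4 proves the general bounds, and Section 5 discusses what remains open.

All norms are Euclidean, and $\hat u=u/\|u\|$. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on the problem.

After the substitution $u_0^\mu=\|u^\mu\|$, the problem of [7] reads

$$
\langle P\rangle\quad\begin{cases}\text{minimize}& F(w)=c^Tx+\sum_{\mu=1}^p\big((d^\mu)^Tu^\mu+d_0^\mu\|u^\mu\|\big)\\ \text{subject to}& Ax+\sum_{\mu=1}^pR^\mu u^\mu=b,\quad x\ge0,\end{cases}
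$$

where $w=(x,u^1,\dots,u^p)$. We assume throughout that the constraint matrix has full row rank $m$, that every $d_0^\mu$ is positive, and that the optimal set is nonempty and bounded. The feasible level sets are then compact. The *gap* $\Delta(w)$ is $F(w)$ minus the optimal value. Cone $\mu$ *vanishes* at $w$ if $u^\mu=0$.

A *dictionary* at a feasible point $w$ is given by a basis of the constraint matrix such that every nonbasic $x_i$ is zero. Nonbasic cone variables may have any value. A point which has a dictionary is a *basic solution*. A feasible point is *nondegenerate* if the columns of its positive $x_i$ and of its nonvanishing cones span $\mathbb R^m$. For a basic solution, this means that some dictionary satisfies Condition A of [7]: no zero $x_i$ and no variable of a vanishing cone is basic.

Let $\nu$ be the number of nonbasic variables. For a nonbasic variable $j$, let $g_j$ be the kernel vector of the constraint matrix which equals one at $j$ and zero at the other nonbasic variables. The *lines* of the dictionary are the lines through $w$ whose direction is

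1. a single $g_j$, or
2. any combination of the $g_j$ belonging to one vanishing cone.

The subproblems $\langle S_i\rangle$ and $\langle Z_j^\mu\rangle$ of [7] are line searches of the first kind, and $\langle Z_{N_\mu}^\mu\rangle$ is one of the second kind.

A *pivot* chooses any dictionary at $w$ and one of its lines, and moves to a basic solution minimizing $F$ on the feasible part of that line. The details of exchanging variables are left open in [7]. Since we do not count changes of dictionary, our lower bounds hold however those details are settled.

## 2 Weak Cones and the Ordered Dictionary

The function $F$ is finite and convex and the constraints are linear, so Lagrange multipliers exist. Thus there is a dual optimal solution $y$, with $s=c-A^Ty\ge0$, $z^\mu=d^\mu-(R^\mu)^Ty$ and $\|z^\mu\|\le d_0^\mu$, such that every feasible $w$ satisfies

$$
\Delta(w)=s^Tx+\sum_{\mu=1}^p\big(d_0^\mu\|u^\mu\|+(z^\mu)^Tu^\mu\big).\tag{1}
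$$

All terms on the right are nonnegative. By averaging, we fix a dual optimal solution for which $\|z^\mu\|<d_0^\mu$ whenever some dual optimal solution has this property. Such cones are *strict*, and (1) gives

$$
\|u^\mu\|=O(\Delta(w))\quad\text{for a strict cone.}\tag{2}
$$

For any other cone, $a^\mu=-z^\mu/d_0^\mu$ is a unit vector. If $u^\mu\ne0$, its term in (1) equals $d_0^\mu\|u^\mu\|\,\|\hat u^\mu-a^\mu\|^2/2$. Hence

$$
\big\|u^\mu-\|u^\mu\|a^\mu\big\|^2\le 2\|u^\mu\|\,\Delta(w)/d_0^\mu.\tag{3}
$$

A cone is *weak* if it is not strict and vanishes at some optimal solution. Let $W$ be the set of weak cones. At a unique nondegenerate optimal solution, these are the cones for which the test in Lemma 5 of [7] holds with equality. Theorem 6 will use the following assumption.

**Condition B:** For every basis and every nonbasic $j$, if $g_j^\mu$ is a multiple of $a^\mu$ for all $\mu\in W$, then $g_j^\mu=0$ for all $\mu\in W$.

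There are finitely many vectors $g_j$. The condition therefore holds as soon as each $a^\mu$, $\mu\in W$, avoids finitely many lines determined by the constraint matrix.

We now describe our rule. At a basic solution, list first the columns of the positive $x_i$, then those of the cones in nonincreasing order of $\|u^\mu\|$, and then the rest. Keep each column which is independent of its predecessors. The resulting basis gives the *ordered dictionary*, which satisfies Condition A whenever the point is nondegenerate.

Let $J$ be the set of its nonbasic variables that lie in nonvanishing cones. Each nonbasic column is a combination of earlier basic columns. Therefore:

$$
\text{if } j\in J \text{ lies in cone }\mu,\text{ then } g_j \text{ involves only positive } x_i \text{ and cones } \rho \text{ with } \|u^\rho\|\ge\|u^\mu\|.\tag{4}
$$

The *ordered rule* solves the subproblems $\langle Z_j^\mu\rangle$, $j\in J$, of this dictionary. If one of them decreases $F$ and has an optimal solution at which a positive $x_i$ becomes zero, the rule moves there. We call this a *reducing* pivot. Otherwise it makes the pivot with the largest decrease. The other subproblems of [7] may be included in this last comparison without affecting our proofs.

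## 3 Two Slow Problems

Put

$$
\phi(\alpha,\beta)=5\|(3\alpha,4\beta)\|-9\alpha-16\beta,\qquad \psi(\alpha,\beta)=\|(\alpha,4-\beta)\|-(4-\beta).
$$

We minimize the following functions of $\xi\in\mathbb R^p$, where $\xi_0=1$ is a constant:

$$
F_p(\xi)=\|(1,\xi_1)\|+\sum_{i=1}^{p-1}\phi(\xi_i,\xi_{i+1}),\qquad G_p(\xi)=\sum_{i=1}^{p-1}\psi(\xi_{i-1},\xi_i)+\phi(\xi_{p-1},\xi_p).
$$

Take the vectors under the norm signs as $u^1,\dots,u^p$, and the affine relations among their entries as constraints. Both problems then have the form $\langle P\rangle$, with $p$ three-dimensional cones, no $x$, $\nu=p$, and integer data of absolute value at most $12$.

**Theorem 1** *Let $1\le q<p$, and minimize $F_p$ from $\xi=(1,\dots,1)$. In each iteration, choose any dictionary and minimize exactly over at most $q$ of its nonbasic variables, keeping the others fixed. Then no cone ever vanishes, and the gap after $k$ iterations is at least*

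$$
\frac{10}{(qk+5)^2}.
$$

*In particular, this holds with $q=1$ for every sequence of pivots. For $p=2$, every feasible point is nondegenerate.*

**Theorem 2** *Let $p\ge3$. The problem of minimizing $G_p$ has only nondegenerate feasible points, a unique optimal solution $\xi^*$, and no weak cone. Any $k$ pivots from $\xi=(0,\dots,0,1,1)$ end at a point with*

$$
\|\xi-\xi^*\|\ge\big(1-2^{-2^{p-1}}\big)^k.
$$

Two lemmas prepare the proofs.

**Lemma 3** *In both problems, every dictionary has exactly one nonbasic variable for each $\xi_i$, and its vectors $g_j$ are multiples of the coordinate directions of $\xi$. All feasible points of $F_2$ and of $G_p$ are nondegenerate.*

*Proof.* A set of variables is nonbasic for some basis exactly when it is a coordinate system on the feasible affine space. Each entry of each $u^\mu$ is constant or depends on a single $\xi_i$. This gives the first assertion.

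A point is thus nondegenerate if the entries of its vanishing cones are nonconstant and depend on distinct $\xi_i$. The first cone never vanishes, which settles $F_2$. In $G_p$, the variable $\xi_i$ occurs only in cones $i$ and $i+1$. They cannot vanish together, since the former would need $\xi_i=4$ and the latter $\xi_i=0$. $\square$

Subscripts on $\phi$ and $\psi$ denote partial derivatives.

**Lemma 4** *We have $\phi\ge0$, with equality exactly when $\alpha=\beta\ge0$. For $\alpha,\beta>0$:*

1. *$\phi_2$ and $-\phi_1$ have the sign of $\beta-\alpha$;*
2. *$\phi_2\le-\phi_1$;*
3. *if $\alpha\le\beta$, then $-\phi_1\ge5(1-\alpha/\beta)$.*

*Proof.* The first sentence is the Cauchy–Schwarz inequality for $(3,4)$ and $(3\alpha,4\beta)$. With $\lambda=\alpha/\beta$ and $D=\sqrt{9\lambda^2+16}$, we have $\phi_1=9(5\lambda/D-1)$ and $\phi_2=16(5/D-1)$. This gives the signs, and statement 2 follows from $9\lambda+16\le5D$. If $\lambda\le1$, then $D\le5$ and

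$$
-\phi_1=\frac{144(1-\lambda^2)}{D(D+5\lambda)}\ge\frac{144}{25}(1-\lambda).\qquad\square
$$

*Proof of Theorem 1.* By Lemma 4, the unique minimizer is $0$, with value $1$. By Lemma 3, an iteration minimizes $F_p$ over at most $q$ coordinates. Suppose that the current point has smallest coordinate $\eta>0$, and let $\xi$ be the next point. We claim that

$$
\xi>0\quad\text{and}\quad\frac1{\min_i\xi_i}\le\frac1\eta+\frac q5.\tag{5}
$$

Reversing the sign of a negative coordinate lowers $F_p$, so $\xi\ge0$. Suppose that $\xi$ has a maximal run of consecutive zeros. The run consists of free coordinates, and it has a positive neighbor because some coordinate is fixed. Raise all its coordinates at unit speed. The terms $\phi$ inside the run stay zero, and $\|(1,\xi_1)\|$ has derivative zero. Each term joining the run to a neighbor has derivative $-9$ or $-16$. This contradicts minimality, so $\xi>0$.

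The partial derivatives in the free coordinates therefore vanish. For a free index $1<i<p$ we obtain

$$
\phi_2(\xi_{i-1},\xi_i)=-\phi_1(\xi_i,\xi_{i+1}),\tag{6}
$$

so $\xi_i-\xi_{i-1}$ and $\xi_{i+1}-\xi_i$ have the same sign. If $p$ is free, then $\xi_p=\xi_{p-1}$. Thus $\xi$ is monotone between consecutive fixed indices and constant after the last one. If $l$ is the first fixed index, then $\xi_i\ge\eta$ for all $i\ge l$. This proves (5) when $l=1$.

Let $l>1$, and put $f_i=-\phi_1(\xi_i,\xi_{i+1})$ for $i<l$. Stationarity in $\xi_1$ gives $f_1=\xi_1/\|(1,\xi_1)\|\in(0,\xi_1]$. By (6) and Lemma 4,

$$
\xi_1<\dots<\xi_l\quad\text{and}\quad \xi_1\ge f_1\ge\dots\ge f_{l-1}>0.
$$

Since $l-1\le q$, statement 3 of Lemma 4 yields

$$
\frac{\xi_1}{\xi_l}=\prod_{i<l}\frac{\xi_i}{\xi_{i+1}}\ge1-\sum_{i<l}\Big(1-\frac{\xi_i}{\xi_{i+1}}\Big)\ge1-\frac{q\xi_1}5.
$$

Dividing by $\xi_1$ proves (5).

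After $k$ iterations we thus have $\xi_1\ge5/(qk+5)$. The gap is at least $\sqrt{1+\xi_1^2}-1$, and $\sqrt{1+t^2}-1\ge2t^2/5$ for $0\le t\le1$. This is the asserted bound. No cone vanishes at a positive point, so every pivot is an iteration with $q=1$. $\square$

By (5), the order $1/k^2$ is also a lower bound from every other positive starting point.

*Proof of Theorem 2.* For $\beta\le1$ we have $0\le\psi_2(\alpha,\beta)\le\alpha^2/18$, and $\psi_2>0$ if $\alpha\ne0$. Put $\kappa_i=2^{1-2^i}$, so that $\kappa_0=1$ and $\kappa_i=\kappa_{i-1}^2/2$. We show that pivots preserve the conditions

$$
-\kappa_i\le\xi_i\le0\quad(1\le i\le p-2),\qquad 0<\xi_{p-1},\xi_p\le1.\tag{7}
$$

Under (7) no cone vanishes, so each pivot minimizes over one coordinate.

For $i\le p-2$, the derivative in $\xi_i$ is

$$
\psi_2(\xi_{i-1},\xi_i)+\frac{\xi_i}{\|(\xi_i,4-\xi_{i+1})\|}.\tag{8}
$$

At $\xi_i=-\kappa_i$ it is at most $\kappa_{i-1}^2/18-\kappa_i/6<0$, and it is positive for small $\xi_i>0$. The new value thus lies in $[-\kappa_i,0]$.

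A pivot on $\xi_p$ sets it equal to $\xi_{p-1}$. The derivative in $\xi_{p-1}$ is $\psi_2(\xi_{p-2},\xi_{p-1})+\phi_1(\xi_{p-1},\xi_p)$. It is negative at zero and positive just above $\xi_p$. Hence the new value lies in $(0,\xi_p]$, and by Lemma 4 it satisfies

$$
1-\xi_{p-1}/\xi_p\le\kappa_{p-2}^2/90<2^{-2^{p-1}}.
$$

So (7) is preserved, and $\min(\xi_{p-1},\xi_p)\ge(1-2^{-2^{p-1}})^k$ after $k$ pivots.

It remains to find the optimal solution. Let $\xi^*$ minimize $G_p$ subject to $\xi_{p-1}=\xi_p=0$ and the first group of conditions in (7). The same sign computation shows that (8) vanishes at $\xi^*$ for every $i\le p-2$. Starting from $\xi_0=1$, it follows inductively that these $\xi_i^*$ are nonzero.

Put $\delta=\psi_2(\xi^*_{p-2},0)\in(0,1/18]$. Let $z^i=-\hat u^{*i}$ for $i<p$, and $z^p=-(3-\delta/3,\,4)$. Linearizing the terms $\psi$ at $\xi^*$ gives the identity

$$
G_p(\xi)-G_p(\xi^*)=\sum_{i<p}\big(\|u^i\|+(z^i)^Tu^i\big)+\big(5\|u^p\|+(z^p)^Tu^p\big).
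$$

This has the form (1), with $\|z^p\|<5$. Thus $\xi^*$ is optimal and the last cone is strict.

At any optimal solution, $u^p=0$ and every other $u^i$ is a multiple of $u^{*i}$. The first entry $\xi_{i-1}^*$ of $u^{*i}$ is nonzero, so induction on $i$ gives $\xi=\xi^*$. Only the strict cone vanishes at $\xi^*$, so no cone is weak. Since $\xi_p^*=0$, the distance bound follows. $\square$

## 4 Matching Bounds

We return to a general problem $\langle P\rangle$.

**Theorem 5** *There is $\Delta_0>0$ such that, from every basic solution with gap at most $\Delta_0$, the ordered rule has gap $O(1/k^2)$ after $k$ pivots. If $p=1$, or if there is no weak cone, the gap decreases geometrically.*

Fix a sufficiently small $\Delta_0$. Let $H(\varepsilon)$ be the least $k$ such that, from every basic solution with gap in $[\varepsilon,\Delta_0]$, some sequence of at most $k$ pivots halves the gap.

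Define $H^\circ(\varepsilon)$ in the same way for *free steps*. A free step moves to any basic solution on a line of any dictionary. We require only that $F$ never exceed its value at the start of the sequence.

**Theorem 6** *Assume that the optimal solution is unique and nondegenerate, that there is a weak cone, and that Condition B holds. Then, as $\varepsilon\to0$,*

$$
H(\varepsilon)=\Theta(\varepsilon^{-1/2}),\qquad H^\circ(\varepsilon)=\Theta(\varepsilon^{-1/4}).
$$

The upper bounds rest on the next two lemmas, and the lower bounds on the third. In the first two, we write $\Delta=\Delta(w)$, $M=\max_\mu\|u^\mu\|$ and $\omega=\Delta+\sqrt{M\Delta}$. On a fixed level set, $\omega=O(\sqrt\Delta)$.

**Lemma 7** *If $\Delta_0$ is small enough, then every feasible $w$ with $\Delta\le\Delta_0$ has an optimal solution $w^*$ such that*

1. *$\|w-w^*\|=O(\omega)$;*
2. *$x_i^*=0$ whenever $x_i=0$, and $u^{*\mu}=0$ whenever $\|u^\mu\|\le\omega$.*

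*Proof.* By (1), the optimal set is described by a finite linear system. It consists of feasibility, $s^Tx=0$, $u^\mu=0$ for strict cones, and $u^\mu\in\mathbb R_+a^\mu$ for the others. Append the equations required in statement 2. By (1)–(3), $w$ violates the enlarged system by $O(\omega)$.

Only finitely many enlarged systems can occur. For an inconsistent linear system, the largest violation is bounded away from zero. Hence ours is consistent when $\Delta_0$ is small. Hoffman's theorem [2] states that the distance to the solution set of a consistent linear system is at most a constant times the largest violation. This gives statement 1. $\square$

**Lemma 8** *Let $w$ be a basic solution with $0<\Delta\le\Delta_0$, where $\Delta_0$ is small enough. Take $w^*$ from Lemma 7 and put $h=w^*-w$. In the ordered dictionary, put $e_j=h_jg_j$ for $j\in J$. Then $h=\sum_{j\in J}e_j$, and there is $\gamma\in\mathbb R^J$ with $\sum_j\gamma_j\le-\Delta$ such that*

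$$
F\Big(w+\sum_{j\in J}\tau_je_j\Big)\le F(w)+\gamma^T\tau+Q\max_j\tau_j^2\qquad(\tau\in\mathbb R^J).\tag{9}
$$

*Here $Q=O(\sqrt\Delta)$. If $p=1$, or if there is no weak cone, then $Q=O(\Delta)$.*

*Proof.* The kernel vector $h$ is zero at the nonbasic variables outside $J$, so $h=\sum_je_j$. By (4), the $e_j$ do not involve vanishing cones. Thus $F$ is differentiable at $w$ along their span. Let $\gamma_j$ be its derivative along $e_j$. Convexity gives $\sum_j\gamma_j\le-\Delta$.

To each nonvanishing cone we apply

$$
\|u+v\|\le\|u\|+\hat u^Tv+\frac{\|v\|^2}{2\|u\|},
$$

which is a rearrangement of $2\|u\|\|u+v\|\le\|u\|^2+\|u+v\|^2$. This gives (9), with $Q$ a constant times the largest of the numbers $\|e_j^\rho\|^2/\|u^\rho\|$. If $j$ lies in cone $\mu$, then (4) and Lemma 7 show that

$$
\frac{\|e_j^\rho\|^2}{\|u^\rho\|}=O\Big(\frac{\|h^\mu\|^2}{\|u^\mu\|}\Big)=O\Big(\min\Big\{\|u^\mu\|,\frac{\omega^2}{\|u^\mu\|}\Big\}\Big).
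$$

Indeed, $h^\mu=-u^\mu$ if $\|u^\mu\|\le\omega$, and $\|h^\mu\|=O(\omega)$ in any case. The minimum is always at most $\omega=O(\sqrt\Delta)$.

For $p=1$, the minimum is $\min\{M,\omega^2/M\}$. This is at most $4\Delta$, because $M\ge\Delta$ implies $\omega^2\le4M\Delta$. If no cone is weak, then each cone either satisfies (2) or has norm bounded away from zero on a small level set. In both cases the minimum is $O(\Delta)$. $\square$

**Lemma 9** *Under the assumptions of Theorem 6, let*

$$
U_t=\{w:\ \|u^\mu-ta^\mu\|\le t/2\ \text{ for all }\mu\in W\}.
$$

*For small $t>0$ there is a basic solution $w^0\in U_t$ with gap $O(t^2)$ from which it takes $\Omega(t^{-1/2})$ free steps, and $\Omega(t^{-1})$ pivots, to leave $U_t$.*

*Proof.* Let $w^*$ be the optimal solution. By nondegeneracy, a kernel vector may be prescribed arbitrarily on the zero $x_i^*$ and on the cones vanishing at $w^*$. Choose one, $h$, which equals $a^\mu$ on each weak cone and zero on the rest of these variables.

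For small $t$, the point $w^*+th$ is feasible. Only the cones with $u^{*\mu}\ne0$ contribute to (1), and for them $\hat u^\mu-a^\mu=O(t)$. So the gap is $O(t^2)$. Keep the cone variables fixed and replace $x$ by an optimal basic solution of the remaining linear program. This defines $w^0$.

Every later point also has gap $O(t^2)$. By Lemma 7, it lies within $O(t)$ of $w^*$. If $\Pi^\mu$ is the orthogonal projection onto $(a^\mu)^\perp$, then (3) gives

$$
\|\Pi^\mu u^\mu\|=O(t^{3/2})\qquad(\mu\in W).\tag{10}
$$

Consider a step from $w\in U_t$ to $w'=w+v$, and put $|v|=\max_{\mu\in W}\|v^\mu\|$. To leave $U_t$, the numbers $|v|$ must add up to at least $t/2$.

Suppose first that the line is of the second kind. Its cone vanishes at $w$, and hence at $w^*$ when $t$ is small. This cone is not weak, since $w\in U_t$, so it is strict. By (2), its variables change by $O(t^2)$. Hence $|v|=O(t^2)$.

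For a line of the first kind, Condition B and the finiteness of the set of bases give

$$
|v|=O\big(\max_{\mu\in W}\|\Pi^\mu v^\mu\|\big).\tag{11}
$$

By (10), $|v|=O(t^{3/2})$. This proves the bound for free steps.

Now let the step be a pivot of the first kind. Fix $\mu\in W$, and write $u,u'$ for its vectors at $w,w'$. Both have norm in $[t/3,2t]$ for small $t$. The midpoint $\bar w$ of the step is feasible, so $F(\bar w)\ge F(w')$. Therefore

$$
\begin{aligned}
F(w)-F(w')&\ge F(w)+F(w')-2F(\bar w)\ge d_0^\mu\big(\|u\|+\|u'\|-\|u+u'\|\big)\\
&=d_0^\mu\,\frac{\|u\|\,\|u'\|\,\|\hat u'-\hat u\|^2}{\|u\|+\|u'\|+\|u+u'\|}=\Omega\big(t\|\hat u'-\hat u\|^2\big).
\end{aligned}
$$

Next, $v^\mu=(\|u'\|-\|u\|)\hat u+\|u'\|(\hat u'-\hat u)$, and $\|\Pi^\mu\hat u\|=O(\sqrt t)$ by (10). Thus

$$
\|\Pi^\mu v^\mu\|\le O(\sqrt t)\,|v|+2t\|\hat u'-\hat u\|.
$$

Insert this in (11). For small $t$, the first term is absorbed by the left side, and we obtain

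$$
|v|=O\Big(\sqrt{t\,(F(w)-F(w'))}\Big).
$$

The decreases of $F$ add up to $O(t^2)$. If the sequence first leaves $U_t$ at pivot $k$, the Cauchy–Schwarz inequality gives

$$
t/2=O\big(kt^2+\sqrt{kt^3}\big).
$$

Hence $kt=\Omega(1)$. $\square$

*Proof of Theorem 5.* By (4), a reducing pivot strictly shrinks the support of $x$. At most $m$ of them occur in a row.

Suppose that no reducing pivot is available. Then each $\langle Z_j^\mu\rangle$, $j\in J$, has an optimal solution at which all positive $x_i$ stay positive. By (4) and convexity, this solution minimizes $F$ on the entire line. Some $j$ in Lemma 8 has $\gamma_j\le-\Delta/\nu$. By (9), the pivot decreases $F$ by at least $\Delta^2/(4\nu^2Q)$.

The new gap therefore satisfies

$$
\Delta'\le\Delta-\theta\Delta^{3/2}\tag{12}
$$

for a constant $\theta>0$. Unless the gap becomes zero, $\Delta^{-1/2}$ grows by at least $\theta/2$ in every $m+1$ pivots. This gives $O(1/k^2)$. When $Q=O(\Delta)$, we have $\Delta'\le(1-\theta)\Delta$ instead. $\square$

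*Proof of Theorem 6.* By Lemma 7, the feasible points of $U_t$ have gap $\Omega(t^2)$. Choose $t=\Theta(\sqrt\varepsilon)$ so that all these gaps are at least $\varepsilon$. Since $\Delta(w^0)=O(\varepsilon)$, a bounded number of halvings brings the gap below $\varepsilon$, and so leaves $U_t$. Lemma 9 gives both lower bounds. The upper bound on $H$ follows from (12).

To bound $H^\circ$, let $D\in[\varepsilon,\Delta_0]$ be the initial gap. We may use a single constant $Q=\Theta(\sqrt D)$, with $Q\ge D$, in (9) at all points of gap at most $D$. We proceed in rounds, at first ignoring the constraint $x\ge0$. At a point with gap $\Delta\in(D/2,D]$, apply Lemma 8 and put

$$
\sigma=D-\Delta,\qquad\Gamma=\sum_j|\gamma_j|\ge D/2.
$$

If $\Gamma^2\ge\sigma Q$, take one step along the $e_j$ with largest $|\gamma_j|$. By (9), a suitable length decreases $F$ by at least $\Gamma^2/(4\nu^2Q)$.

If $\Gamma^2<\sigma Q$, put $\lambda=\frac12\sqrt{\sigma/Q}\le\frac12$ and take the steps $\lambda e_j$, $j\in J$, one after another. By (9), $F$ stays below $F(w)+\Gamma\lambda+Q\lambda^2\le F(w)+\sigma$, so these steps are allowed. They end at $w+\lambda h$, where by convexity $F$ has decreased by at least $\lambda D/2$.

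Put $\zeta=D/(32\nu^2\sqrt Q)$. In both cases the decrease is at least

$$
\frac{D}{8\nu^2Q}\max\Big\{\sqrt{\sigma Q},\frac D2\Big\}\ge4\zeta\max\{\sqrt\sigma,\zeta\}\ge2\zeta\sqrt\sigma+\zeta^2.
$$

So each round raises $\sqrt\sigma$ by at least $\zeta$. The gap is halved within $O(\sqrt D/\zeta)=O(D^{-1/4})$ rounds, each of at most $\nu$ steps.

Finally, if a step would violate $x\ge0$, stop it at the boundary and begin a new round. By convexity, the gap there is still at most $D$. By (4), no zero $x_i$ ever becomes positive, so this happens at most $m$ times. The bound is multiplied by at most $m+1$. $\square$

## 5 Concluding Remarks

Passing from one cone to two changes the best worst-case local rate of the procedure from linear to $1/k^2$, and no pivot rule avoids this. Freeing whole cones in a subproblem is no general remedy. Theorem 1 with $q=2\ell<p$ covers subproblems which free any $\ell$ cones. For $p>2$ the optimal solution of that example is degenerate, although every iterate is nondegenerate.

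The problem $F_2$ satisfies the assumptions of Theorem 6, since its weak cone has $a=(3,4)/5$ and each $g_j$ changes only one entry of that cone. On this single problem, therefore, the number of nonincreasing steps needed to reach the optimum is unbounded over the starting points, whatever step lengths are used.

Our upper bounds are local, and they do not settle the question of global convergence raised in [7]. We have also not determined $H(\varepsilon)$ when Condition B fails. By (12), it is still $O(\varepsilon^{-1/2})$ in that case.
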